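# Universal optimality of equidistant designs for complex Ornstein–Uhlenbeck processes observed with errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The complex Ornstein–Uhlenbeck (OU) process is the basic model of a randomly excited damped rotation, such as the Chandler wobble of the Earth's axis. The known optimal designs for its damping and frequency assume error-free observations, where the Fisher information is a sum over the gaps of the design. Measurement errors destroy this structure.

We solve the design problem with measurement errors, up to a bounded boundary term. Take any number of observations, any time horizon and any noise level. Then every design is dominated by an equidistant design with equally precise observations, simultaneously for the D-, A-, E- and T-criteria and all other symmetric, monotone, quasi-concave criteria. The boundary term is an absolute constant. We determine the optimal lags for the frequency and for the D-criterion, and show that clustering a positive fraction of the observations is strictly suboptimal.

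*Key words:* complex Ornstein–Uhlenbeck process, measurement error, nugget effect, optimal design, universal optimality.

## 1 Introduction

A damped rotation driven by random forces is described by a damping parameter $\lambda$ and a frequency $\omega$. Their estimation goes back to the analysis of the Chandler wobble by Arató, Kolmogorov and Sinai (1962). When only finitely many measurements can be made, one has to decide when to make them. The usual criteria are functions of the Fisher information matrix (FIM): its determinant (D), the trace of its inverse (A), its smallest eigenvalue (E) and its trace (T). Following Kiefer (1975), optimality for a whole class of such criteria is called universal.

For the real OU process observed without error, Kiseľák and Stehlík (2008) and Zagoraiou and Baldi Antognini (2009) showed that the optimal design for the correlation parameter collapses to a point. Baran, Szák-Kocsis and Stehlík (2017) found that the complex process behaves differently: D-optimal designs for $\omega$ and for $(\lambda,\omega)$ exist and are equidistant. Sikolya and Baran (2018) studied prediction in the same model. These results rest on the Markov property of the observations.

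With measurement errors, also called a nugget effect, the observations are no longer Markov and every gap interacts with every other. A nugget is known to prevent the collapse of the design (Stehlík et al., 2015). Beyond this, optimal designs for covariance parameters of non-Markov models have mostly been found numerically, and they typically contain clusters (Zhu and Stein, 2005; Zimmerman, 2006). The analysis of perturbed grids by Bachoc (2014) also favours irregular sampling. The recent explicit prediction designs of Dette and Solinus (2026) are for the error-free case. To our knowledge, no optimality result over all designs was available for the drift of an OU process observed with errors.

In the present paper we show that, for the drift of the complex OU process, irregular sampling gains at most a bounded amount of information, however large the errors are. The main result is Theorem 3.5: for every design $\boldsymbol\xi$ there is an equidistant design $\boldsymbol\xi^*$ using the same resources such that

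$$F\big(\mathcal I(\boldsymbol\xi)\big)\le F\big(\mathcal I(\boldsymbol\xi^*)+8\lambda^{-2}\mathbb I_2\big)$$

for all the criteria $F$ above, where $\mathcal I$ is the FIM on $(\lambda,\omega)$.

The proof uses the fact that the process is still Markov *conditionally on the data*. We describe a design by its conditional variances. In these coordinates the interaction between different gaps is a quadratic form with a geometrically decaying kernel. For the frequency information and for the trace of the FIM, its sign allows a sharp bound by a sum over single gaps. This step is analogous to the chessboard estimates of statistical mechanics (Fröhlich et al., 1978; Giuliani et al., 2006), although no result of that theory is needed. All proofs are in the Appendix.

## 2 Complex Ornstein–Uhlenbeck process observed with errors

Let $Y$ be the stationary solution of

$$\mathrm dY(t)=-(\lambda-i\omega)Y(t)\,\mathrm dt+\sigma\,\mathrm d\mathcal W(t),\qquad \lambda,\sigma>0,\quad \omega\in\mathbb R,$$

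where the real and imaginary parts of $\mathcal W$ are independent standard Brownian motions. Then $\mathsf E\,Y(t)\overline{Y(0)}=\sigma^2\lambda^{-1}e^{-\lambda|t|+i\omega t}$. We observe

$$Z_j=mf(t_j)+Y(t_j)+\varepsilon_j,\qquad 0\le t_1\le\dots\le t_n\le T,\tag{2.1}$$

where $T\in(0,\infty]$, $f$ is a known function and $m\in\mathbb C$. The errors $\varepsilon_j$ are circular complex Gaussian, independent of each other and of $Y$, with $\mathsf E|\varepsilon_j|^2=\tau_j^2>0$.

We call $w_j:=\sigma^2/(\lambda\tau_j^2)$ the *precision* of the $j$th observation. A *design* $\boldsymbol\xi$ consists of the times and the precisions, and its gaps are $d_j:=t_{j+1}-t_j$. Let $\Xi(n,T,w)$ be the set of $n$-point designs in $[0,T]$ with mean precision $w$. It contains all designs whose observations have the common precision $w$, including those with replications. The *equidistant design* $\boldsymbol\xi_{n,d,w}$ has times $0,d,\dots,(n-1)d$ and all precisions equal to $w$.

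If $K$ is the covariance matrix of (2.1), the FIM entry for two covariance parameters $a,b$ is $\operatorname{tr}(K^{-1}\partial_aK\,K^{-1}\partial_bK)$. There is no cross-information with $m$. Multiplying $Z_j$ by $e^{-i\omega t_j}$ shows that these entries do not depend on the true frequency, so we evaluate them at $\omega=0$.

At $\omega=0$ the matrix $\partial_\omega K$ is antisymmetric, while $K$ and its other derivatives are symmetric. Hence $\omega$ is orthogonal to all other parameters. In particular, the FIM on $(\lambda,\omega)$ is

$$\mathcal I(\boldsymbol\xi)=\operatorname{diag}\big(\mathcal I_\lambda(\boldsymbol\xi),\mathcal I_\omega(\boldsymbol\xi)\big).$$

When differentiating in $\lambda$ we keep $\sigma$ and the $\tau_j$ fixed, as in the classical drift estimation problem. Baran et al. (2017) keep the stationary variance fixed instead. This changes $\mathcal I_\lambda$ but not $\mathcal I_\omega$.

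From now on, units are chosen so that the true values are $\lambda=\sigma=1$. In the original units, lags are divided by $\lambda$ and information is divided by $\lambda^2$.

## 3 Optimal designs

### 3.1 Comparison with equidistant designs

For $d>0$ and $w\ge0$ define $\gamma\ge d$ by

$$\cosh\gamma=\cosh d+w\sinh d,\tag{3.1}$$

and put

$$s:=\sinh d,\quad D:=\coth d,\quad N:=\coth\gamma,\quad p:=\frac{\sinh d}{\sinh\gamma},\quad h:=dD-1.$$

The derivative of $h$ in $d$ is $h'=D-d/s^2=d-hD$. Let

$$\psi(d,w):=\frac{d^2(1-p)^2}{s^2(D+N)},\qquad \chi(d,w):=2d(1-p)-d^2N+N(hN+h'p)^2,\tag{3.2}$$

and $\varphi:=\chi-\psi$. All three functions are defined to be $0$ at $d=0$.

**Lemma 3.1.** *We have $0\le\psi\le\varphi$ and $\chi\le2d$. For $d,w>0$,*

$$\lim_{n\to\infty}n^{-1}\mathcal I(\boldsymbol\xi_{n,d,w})=\operatorname{diag}(\varphi,\psi),$$

*and for every $n$,*

$$\mathcal I_\lambda(\boldsymbol\xi_{n,d,w})\ge n\varphi(d,w)-7,\qquad \mathcal I_\omega(\boldsymbol\xi_{n,d,w})\ge n\psi(d,w)-9/4 .$$

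The next theorem replaces the additivity of the information that is lost with the Markov property.

**Theorem 3.2.** *For every $\boldsymbol\xi\in\Xi(n,T,w)$ there is a finitely supported probability measure $\mu$ on $[0,\infty)^2$ such that*

$$\mathcal I_\omega(\boldsymbol\xi)\le n\int\psi\,\mathrm d\mu,\qquad \mathcal I_\lambda(\boldsymbol\xi)+\mathcal I_\omega(\boldsymbol\xi)\le n\int\chi\,\mathrm d\mu+1 .$$

*Its first marginal is the empirical distribution of $0,d_1,\dots,d_{n-1}$, and its second marginal has mean at most $w$.*

Thus every design is dominated by a mixture of equidistant ones. The functions $\psi$ and $\chi$ are not concave, so it is not yet clear that mixing is useless. The following property is sufficient.

**Lemma 3.3.** *Let $\Phi=\alpha\psi+(1-\alpha)\chi$ with $\alpha\in[0,1]$.*

*a) On $(0,\infty)^2$ we have $\partial_w\Phi>0$. Moreover, $\partial_d\Phi<0$ if $d\ge2$.*

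*b) If $d_0,w_0>0$ and $\partial_d\Phi(d_0,w_0)\ge0$, then $\Phi$ lies below its tangent plane at $(d_0,w_0)$ on all of $[0,\infty)^2$. The difference is bounded away from zero outside each neighbourhood of $(d_0,w_0)$.*

### 3.2 Estimation of the frequency

By orthogonality, the following result applies whether or not $m$, $\lambda$, $\sigma$ and the error variances have to be estimated too.

**Theorem 3.4.** *For each $w>0$ the equation*

$$\frac2d=\coth d+\coth\gamma+\frac{\tanh\big((d+\gamma)/2\big)}{\sinh^2\gamma},\tag{3.3}$$

*with $\gamma$ given by (3.1), has a unique positive solution $d^*(w)$. If $d=\min\{d^*(w),T/n\}$, then for all $\boldsymbol\xi\in\Xi(n,T,w)$,*

$$\mathcal I_\omega(\boldsymbol\xi)\le n\psi(d,w)\le\mathcal I_\omega(\boldsymbol\xi_{n,d,w})+9/4 .$$

As $w\to\infty$, (3.3) becomes $2/d=\coth d+1$. Its solution $0.7968\ldots$ is the lag found by Baran et al. (2017).

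### 3.3 Estimation of both drift parameters

A *criterion* is a symmetric, quasi-concave function $F$ of the two eigenvalues of the FIM which is nondecreasing in each of them. The geometric mean, harmonic mean, minimum and arithmetic mean give D-, A-, E- and T-optimality, respectively.

**Theorem 3.5.** *For every $\boldsymbol\xi\in\Xi(n,T,w)$ there is a lag $d\in(0,2)$ with $d\le T/n$ such that, for all criteria $F$,*

$$F\big(\mathcal I(\boldsymbol\xi)\big)\le F\big(n\varphi(d,w)+1,\ n\psi(d,w)\big)\le F\big(\mathcal I(\boldsymbol\xi_{n,d,w})+8\,\mathbb I_2\big).$$

In particular, fix $w$ and $L=T/n\in(0,\infty]$, and let $F$ be continuous and homogeneous of degree one. Then

$$\lim_{n\to\infty}\ \frac1n\sup_{\boldsymbol\xi\in\Xi(n,nL,w)}F\big(\mathcal I(\boldsymbol\xi)\big)=\max_{0\le d\le\min\{L,2\}}F\big(\varphi(d,w),\psi(d,w)\big),$$

and equidistant designs attain this limit. For the D-criterion more can be said.

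**Theorem 3.6.** *a) The function $d\mapsto\varphi(d,w)\psi(d,w)$ has a unique positive critical point $d^\circ(w)$. If $d=\min\{d^\circ(w),T/n\}$, then for all $\boldsymbol\xi\in\Xi(n,T,w)$,*

$$\sqrt{\det\mathcal I(\boldsymbol\xi)}\le n\sqrt{\varphi(d,w)\psi(d,w)}+1/2 .$$

*b) Fix $w$ and $L$. If a sequence $\boldsymbol\xi_n\in\Xi(n,nL,w)$ attains this bound up to $o(n)$, then the empirical distribution of its gaps converges weakly to the point mass at $\min\{d^\circ(w),L\}$. The same holds for the bound $n\psi(d,w)$ of Theorem 3.4, with $d^*$ in place of $d^\circ$.*

Hence spending a fixed positive fraction of the observations on replications costs information of order $n$.

## 4 Application

Kolmogorov's model of the Chandler wobble with errors in the measured pole position is (2.1) with $f(t)=e^{2\pi it}$. By Theorem 3.5, planning a long series of measurements reduces to choosing one lag.

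**Example 4.1.** If signal and error have equal variances, so that $w=1$, numerical evaluation gives $d^*\approx0.58$ and $d^\circ\approx0.77$. The limits as $w\to\infty$ are approximately $0.80$ and $1.13$.

Ignoring the errors at the design stage can be arbitrarily costly. For fixed $d$, (3.2) gives $\psi(d,w)=O(w^2)$ as $w\to0$. For $d=w$ we have $p\to3^{-1/2}$, and $\psi(w,w)/w$ tends to a positive limit, approximately $0.113$. The efficiency of the error-free lag for the frequency therefore tends to zero. At $w=0.1$ it is about $40\%$.

The results have the following scope. They are local: the lag depends on $\lambda$ and $w$, and an equidistant design determines $\omega$ only modulo $2\pi/d$. Exact optimality for finite $n$ is not claimed. Theorem 3.5 and the D-optimality statements take $\sigma$ and the error variances as known, and they do not cover estimation of $\lambda$ alone.

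## A Appendix

Write $C=(\lambda^{-1}e^{-\lambda|t_j-t_k|})_{j,k}$, $W=\operatorname{diag}(w_j)$ and $\Theta=\operatorname{diag}(t_j)$, so that $K=C+W^{-1}$. A dot denotes $\partial_\lambda$ at $\lambda=1$, with $W$ fixed. Since $\partial_\omega K=i(\Theta K-K\Theta)$,

$$\mathcal I_\lambda=\operatorname{tr}\big[(K^{-1}\dot C)^2\big],\qquad \mathcal I_\omega=-\operatorname{tr}(K^{-1}E),\qquad E:=\big((t_j-t_k)^2e^{-|t_j-t_k|}\big)_{j,k}=\ddot C+2\dot C.\tag{A.1}$$

The expansion $h=\sum_{k\ge1}2d^2/(d^2+\pi^2k^2)$ gives

$$0\le dh'\le2h\le2d^2/3.\tag{A.2}$$

### A.1 Proof of Lemma 3.1

Up to a constant factor, the equidistant observations have spectral density $S(\theta-\omega d)$, where

$$S(\theta)=\frac{\cosh\gamma-\cos\theta}{\cosh\lambda d-\cos\theta},\qquad \cosh\gamma=\cosh\lambda d+\frac w\lambda\sinh\lambda d.$$

Thus

$$\log S=\gamma-\lambda d+2\sum_{k\ge1}\frac{e^{-k\lambda d}-e^{-k\gamma}}k\cos k\theta .$$

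Moreover, $g:=\dot\gamma=hN+h'p$ satisfies $0\le g\le hD+h'=d$.

We use a standard fact about Toeplitz matrices (Gray, 2006). If $S>0$ and $S_1$ are real functions with absolutely summable Fourier coefficients, then

$$n^{-1}\operatorname{tr}\big[(T_n(S)^{-1}T_n(S_1))^2\big]\to\frac1{2\pi}\int_{-\pi}^{\pi}(S_1/S)^2\,\mathrm d\theta .$$

By Parseval's identity, the limits of $\mathcal I_\omega/n$ and $\mathcal I_\lambda/n$ are

$$\sum_{k\in\mathbb Z}\big(de^{-|k|d}-de^{-|k|\gamma}\big)^2=d^2(D+N-2c),\qquad \sum_{k\in\mathbb Z}\big(de^{-|k|d}-ge^{-|k|\gamma}\big)^2=d^2D+g^2N-2dgc,$$

where $c=\coth((d+\gamma)/2)$. The identities

$$c=\frac{N+pD}{1+p},\qquad D^2-N^2=\frac{1-p^2}{s^2},\qquad (d+g)c=d(D+N)-1+p$$

show that these limits are $\psi$ and $\varphi$. Since $g\le d$, the series give $\psi\le\varphi$, and (3.2) gives $\chi\le2d$.

For the finite-sample bounds, let $\mathbf C$ be the operator on $L^2(\mathbb R)$ of convolution with $e^{-|t|}$. Then $0\le\mathbf C\le2$. The kernels of $\mathbf C^2$ and $\mathbf C^3$ are $(1+|t|)e^{-|t|}$ and $\frac12(3+3|t|+t^2)e^{-|t|}$.

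Let $\mathbf A$ be the covariance operator of the conditional mean of $Y$ given the data. Its kernel is $\sum_{j,k}e^{-|t-t_j|}(K^{-1})_{jk}e^{-|t'-t_k|}$, so (A.1) reads

$$\mathcal I_\lambda=\operatorname{tr}\mathbf A^2,\qquad \mathcal I_\omega=3\operatorname{tr}\mathbf A-2\operatorname{tr}(\mathbf A\mathbf C).$$

These formulas remain valid if one error-free observation is added. Such an observation replaces $\mathbf A$ by $\mathbf A+\eta\otimes\eta\le\mathbf C$ for some $\eta\in L^2(\mathbb R)$. The increments of $\mathcal I_\lambda$ and $\mathcal I_\omega$ are therefore

$$2\langle\eta,\mathbf A\eta\rangle+\|\eta\|^4\le4\|\eta\|^2-\|\eta\|^4\le4,\qquad 3\|\eta\|^2-2\langle\eta,\mathbf C\eta\rangle\le3\|\eta\|^2-2\|\eta\|^4\le\tfrac98 .$$

Now insert an error-free observation between the first $k$ and the last $l$ points of $\boldsymbol\xi_{k+l,d,w}$. This does not decrease the information. Given this observation the two groups are independent, and its own FIM is $\operatorname{diag}(1,0)$. The chain rule for Fisher information gives

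$$\mathcal I(\boldsymbol\xi_{k+l,d,w})\le\mathcal I(\boldsymbol\xi_{k,d,w})+\mathcal I(\boldsymbol\xi_{l,d,w})+\operatorname{diag}(7,9/4).$$

So $\mathcal I_\lambda+7$ and $\mathcal I_\omega+9/4$ are subadditive in $n$. By Fekete's lemma they are at least $n\varphi$ and $n\psi$. $\square$

### A.2 Proof of Theorem 3.2

Observations at the same time can be replaced by their weighted mean, whose precision is the sum of their precisions. This does not change $\mathcal I$, and we assign the point $(0,0)$ to each zero gap. If only one time remains, then $\mathcal I_\omega=0$ and $\mathcal I_\lambda\le1$. We may therefore assume $n\ge2$ and all $d_j>0$.

**Step 1: conditional variances.** The matrix $Q=C^{-1}$ has the quadratic form

$$\frac\lambda2(y_1^2+y_n^2)+\frac\lambda2\sum_{j=1}^{n-1}\Big((y_j^2+y_{j+1}^2)\coth\lambda d_j-\frac{2y_jy_{j+1}}{\sinh\lambda d_j}\Big).\tag{A.3}$$

The conditional covariance matrix is $P=(Q+W)^{-1}=C-CK^{-1}C$. Its inverse is tridiagonal with negative entries next to the diagonal. So $P$ is the covariance matrix of a Gaussian Markov chain with variances $p_j\in(0,1]$ and neighbour correlations $e^{-\gamma_j}\in(0,1)$.

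Consequently $P^{-1}$ is given by (A.3) with $\lambda=1$, with $\gamma_j$ in place of $d_j$ and $y_j/\sqrt{p_j}$ in place of $y_j$. Comparing off-diagonal entries and traces in $P^{-1}=Q+W$ yields

$$\sinh d_j=\sqrt{p_jp_{j+1}}\,\sinh\gamma_j,\qquad nw\ge\sum_{j=1}^{n-1}\Big(\frac{p_j^{-1}+p_{j+1}^{-1}}2\coth\gamma_j-\coth d_j\Big).\tag{A.4}$$

For a single gap we drop the index and write

$$p_-=p_j,\quad p_+=p_{j+1},\quad p=\sqrt{p_-p_+},\quad \bar p=\tfrac12(p_-+p_+),\quad \delta=\bar p^2-p^2,\quad q=e^{-d},\quad r=e^{-\gamma}.$$

By (A.4) this agrees with the notation of Section 3.1. We have

$$N^2=1+p^2/s^2,\qquad q=s(D-1),\qquad rp=s(N-1),\qquad r^2=\frac{N-1}{N+1}.$$

Put $\tilde g=hN+h'\bar p$ and define

$$\tilde w=\frac{N\bar p}{p^2}-D,\qquad \tilde\psi=\frac{d^2(1-2\bar p+p^2)}{s^2(D+N)},\qquad \tilde\chi=2d(1-\bar p)-d^2N+N\tilde g^2+\frac{h'^2\delta}N .$$

By (A.4), $\sum\tilde w_j\le nw$. In Steps 2 and 3 we prove

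$$\mathcal I_\omega\le\sum\tilde\psi_j,\qquad \mathcal I_\lambda+\mathcal I_\omega\le1+\sum\tilde\chi_j .\tag{A.5}$$

We need two observations. First, for real $a_j,b_j$ and $\zeta_j\in[0,1)$,

$$2\sum_{j<k}a_jb_k\prod_{j<l<k}\zeta_l\le\sum_jH_j,\qquad H_j:=\frac{(a_j+b_j)^2}{2(1-\zeta_j)}+\frac{(a_j-b_j)^2}{2(1+\zeta_j)}.\tag{A.6}$$

Indeed, $H_j$ is the maximum over $x\in\mathbb R$ of $2b_jx+(a_j+\zeta_jx)^2-x^2$. Define $x_j=a_j+\zeta_jx_{j-1}$, starting from zero, substitute $x=x_{j-1}$ and sum over $j$.

Second, for $j<k$ the block of $P$ with rows $j,j+1$ and columns $k,k+1$ equals

$$U_jV_k^\top\prod_{j<l<k}r_l,\qquad U=(r\sqrt{p_-},\sqrt{p_+})^\top,\quad V=(\sqrt{p_-},r\sqrt{p_+})^\top.\tag{A.7}$$

The same holds for $C$, with $q$ in place of $r$ and with $p_\pm=1$.

**Step 2: the frequency.** Put $B=\Theta Q-Q\Theta$. Then $\partial_\omega K=-iCBC$, so

$$\mathcal I_\omega=-\operatorname{tr}\big[(B(C-P))^2\big].$$

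Here $B=\sum B_j$, where $B_j=\frac d{2s}\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$ acts on coordinates $j,j+1$. Expand the trace as a double sum over blocks. The term with $j=k$ is

$$\frac{d^2}{2s^2}\Big((1-p_-)(1-p_+)-(q-rp)^2\Big)=\frac{d^2}{2s^2}\Big(1-2\bar p+p^2-(1-p^2)\frac{D-N}{D+N}\Big).\tag{A.8}$$

For $j\ne k$, the terms containing $P$ twice or $C$ twice vanish by (A.7) and antisymmetry. The mixed terms add up to $\sum_{j<k}a_jb_k\prod_{j<l<k}q_lr_l$, where

$$a=\frac ds\big(q\sqrt{p_+}-r\sqrt{p_-}\big),\qquad b=\frac ds\big(q\sqrt{p_-}-r\sqrt{p_+}\big).$$

Apply (A.6) with $\zeta=qr$. Each gap contributes

$$\frac H2=\frac{d^2}{2s^2}\Big(\frac{(q-r)^2(\bar p+p)}{1-qr}+\frac{(q+r)^2(\bar p-p)}{1+qr}\Big)=\frac{d^2}{s^2}\cdot\frac{\bar p(D+N-2)-p^2(D-1)-(N-1)}{D+N}.$$

Adding (A.8) gives $\tilde\psi$.

**Step 3: the trace.** By (A.1),

$$\mathcal I_\lambda+\mathcal I_\omega=-(\partial_\lambda^2+2\partial_\lambda)\log\det K.$$

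We have $\det K=\det(Q+W)/(\det Q\det W)$ and $\det Q=\lambda^n\prod(1-e^{-2\lambda d_j})^{-1}$. Therefore

$$\mathcal I_\lambda+\mathcal I_\omega=\operatorname{tr}\big[(P\dot Q)^2\big]-\operatorname{tr}\big[P(\ddot Q+2\dot Q)\big]+1-\sum_{j=1}^{n-1}(d_j^2-h_j^2-2d_j).\tag{A.9}$$

Split $Q=\sum_{j=0}^nQ_j$ according to (A.3), where $Q_0$ and $Q_n$ are the two end terms. For a gap,

$$\dot Q_j=\frac12\begin{bmatrix}h'&h/s\\h/s&h'\end{bmatrix},\qquad \ddot Q_j+2\dot Q_j=\begin{bmatrix}d-hh'&\frac{d^2-2h^2}{2s}\\\frac{d^2-2h^2}{2s}&d-hh'\end{bmatrix}.$$

By (A.7), the terms of $\operatorname{tr}[(P\dot Q)^2]$ involving two different blocks form the left side of (A.6), with $a=U^\top\dot Q_jU$, $b=V^\top\dot Q_jV$ and $\zeta=r^2$. At the ends take $a_0=p_1/2$, $b_n=p_n/2$ and $b_0=a_n=\zeta_0=\zeta_n=0$.

For a gap, $a+b=2(N\tilde g-h)/(N+1)$ and $(a-b)^2=4h'^2\delta/(N+1)^2$. We obtain

$$H_j=\frac{(N\tilde g-h)^2}{N+1}+\frac{h'^2\delta}{N(N+1)},\qquad \operatorname{tr}\big[(P\dot Q_j)^2\big]=(\tilde g-h)^2+h^2(N-1)-\frac{h'^2p^2}{N+1}.$$

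Since $h'^2p^2=(\tilde g-hN)^2-h'^2\delta$, the sum of these two quantities is $N\tilde g^2-2\tilde gh+h^2+h'^2\delta/N$. Subtracting

$$\operatorname{tr}\big[P(\ddot Q_j+2\dot Q_j)\big]=2(d-hh')\bar p+(d^2-2h^2)(N-1)$$

and then $d^2-h^2-2d$ leaves $\tilde\chi$. The end blocks and the constant in (A.9) contribute $\frac12(1-p_1)^2+\frac12(1-p_n)^2\le1$. This proves (A.5).

**Step 4: gaps with unequal end variances.** Fix a gap $d$. Regard $N=(1+p^2/s^2)^{1/2}$, the precision $N/p-D$, and $\psi,\chi$ as functions of $p\in(0,1]$. We claim that one of two distributions has mean precision at most $\tilde w$, mean $\psi$ at least $\tilde\psi$ and mean $\chi$ at least $\tilde\chi$. The first is the point mass at $p$, and the second is the equal mixture of $p_-$ and $p_+$.

The point mass satisfies the first two requirements because $\bar p\ge p$. Also,

$$\tilde\chi-\chi=2(\bar p-p)(\kappa-d),\qquad \kappa:=hh'N^2+\tfrac12(\bar p+p)h'^2(N+N^{-1}).$$

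So the point mass works if $\kappa\le d$.

Suppose $\kappa>d$. By (A.2),

$$d^2<d\kappa\le2h^2N^2+4hh'N\bar p.\tag{A.10}$$

Using also $1\le N\le D$, we get

$$1<\kappa/d\le\tfrac29(1+h)^2+\tfrac49(1+h+d^2).$$

For $d\le3/5$ the right side is below $0.94$. Hence $d>3/5$, and so $s^2(D+1)=(e^{2d}-1)/2>1$.

Let $\langle\cdot\rangle$ denote the average over $p_\pm$. By the Cauchy–Schwarz inequality,

$$\langle N_\pm/p_\pm\rangle^2\le\langle p_\pm^{-1}\rangle\,\langle p_\pm^{-1}+p_\pm/s^2\rangle=(N\bar p/p^2)^2,$$

which is the requirement on the precision.

Next, $\langle N_\pm^2\rangle=N^2+2\delta/s^2$, and $N$ is increasing and convex in $\log p$. It follows that

$$0\le\langle N_\pm\rangle-N\le\frac{\delta}{s^2N},\qquad \langle N_\pm^3\rangle\ge N^3+\frac{3N\delta}{s^2},$$

$$\langle p_\pm N_\pm^2\rangle=\bar pN^2+\frac{4\bar p\delta}{s^2},\qquad \langle p_\pm^2N_\pm\rangle\ge\langle p_\pm^2\rangle\langle N_\pm\rangle\ge\bar p^2N+\frac\delta N .$$

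Expanding the square in (3.2) and using (A.10) gives

$$\langle\chi\rangle-\tilde\chi\ge\frac{\delta}{s^2N}\big(3h^2N^2+8hh'N\bar p-d^2\big)\ge0 .$$

Finally, $(\langle N_\pm\rangle-N)/(D+N)\le\delta$, because $s^2(D+1)>1$. The Cauchy–Schwarz inequality then gives

$$\frac{s^2}{d^2}\langle\psi\rangle\ge\frac{(1-\bar p)^2}{D+\langle N_\pm\rangle}\ge\frac{(1-\bar p)^2-\delta}{D+N}=\frac{s^2}{d^2}\tilde\psi .$$

This proves the claim. To define $\mu$, give weight $1/n$ to the distribution of lag and precision chosen for each gap, and weight $1/n$ to $(0,0)$. $\square$

### A.3 Proof of Lemma 3.3

We show that $\nabla\Phi$ is injective on the set where $\partial_d\Phi\ge0$.

**Step 1: coordinates.** Put

$$u=\tanh\frac d2,\qquad x=\frac u{\tanh(\gamma/2)},\qquad y=\tanh^2\frac\gamma2 .$$

The map $(d,w)\mapsto(x,y)$ is a diffeomorphism of $(0,\infty)^2$ onto $(0,1)^2$. We also write

$$z=1-y,\quad v=u^2=x^2y,\quad M=\frac{(1+y)^2}4,\quad \rho=\frac d{2u},\quad \beta=\frac{s-d}{2d},\quad b=\beta(1-v).$$

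The quantities $\rho,\beta,b$ are functions of $v$, and in this proof primes denote derivatives in $v$.

We have $\rho=\int_0^1(1-vt^2)^{-1}\mathrm dt$ and $\rho'/\rho=\beta/v$. Since $d^2=4v\rho^2$, the function $\beta$ is a power series in $v$ with nonnegative coefficients and no constant term. As a harmonic mean of affine functions, $1/\rho$ is concave. Hence $b=(\rho^{-1}-1+v)/2$ is concave, with $b(0)=0$ and $b'(0)=1/3$. Consequently $b/v$ is nonincreasing and

$$b'\le\frac bv\le\frac13,\qquad 1\le\frac{v\beta'}\beta\le\frac1{1-v}.\tag{A.11}$$

In these coordinates $s=2u/(1-v)$, $N=x(1+y)/(2u)$ and $p=xz/(1-v)$. The quantity $g$ of Section A.1 equals $d\big((1+\beta)x-\beta/x\big)$. Substitution in (3.2) gives

$$\psi=\frac{d^2(1-x)^2(1+xy)}{2u(1+x)},\qquad \chi=\frac{(1-x)^2}4\Big((s+d)^2\big(N+u^{-1}\big)+\frac{(s-d)^2}{x^2}(N+u)\Big).$$

From (3.1), $\partial_w\gamma=p$, $\partial_d\gamma=(1+x^2)/(2x)$ and $\partial_dx=(1-x^2)N/2$. With $\nu:=\beta^2/\big(v(1+\beta)^2\big)$, differentiation yields

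$$\partial_w\psi=\frac{\rho^2}{1-v}\,z^2\,\frac{x^3(1-x)}{(1+x)^2}\,\big[3+x+y(1+3x)\big],\tag{A.12}$$

$$\partial_w\chi=\frac{\rho^2(1+\beta)^2}{1-v}\,z^2x^3(1-x^2)\,\big[3+y+\nu y(1+3y)\big],\tag{A.13}$$

$$\partial_d\psi=\rho^2(1-x)^2G_\psi,\qquad \partial_d\chi=4\rho^2(1-x)^2G_\chi .\tag{A.14}$$

Here

$$G_\psi=\frac{2(1+xy)}{\rho(1+x)}-(1+xy)^2-\frac{xz^2}2,\qquad G_\chi=G_0+2b(1+xM)-\sum_{i=1}^4J_i,$$

where

$$G_0=\frac{1-x^2}2-x^2(1+x)M-\frac{x(1+x^2)z^2}8,$$

$$J_1=\beta x^2z\Big[\frac{3+y}2-\frac bv\cdot\frac{y(5+3y)}4\Big],\qquad J_2=2\beta x^3zM,$$

$$J_3=\beta z^2\Big[\frac{x(1+x^2)}4+\frac{3\beta x^2(1+y)}4+\frac{\beta(1+x^2)^2}{8x}\Big],\qquad J_4=\frac{\beta^2M}x(1-x^2)^2 .$$

The bracket in $J_1$ is at least $4/3$, so all the $J_i$ are nonnegative. Put $J_0=2(v/3-b)(1+xM)$. By (A.11), $J_0$ is nonnegative and nondecreasing in $x$ and $y$. Then $G_\chi=\Pi-\sum_{i=0}^4J_i$, with the polynomial

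$$\Pi=\frac12-\frac{xz^2}8-x^2\Big(\frac56-\frac z3+\frac{z^2}4\Big)-x^3\Big(\frac13+\frac z3-\frac{11z^2}{24}+\frac{z^3}6\Big).$$

The first parenthesis is positive and the second is at least $1/3$. Thus $x\partial_x\Pi\le-x^3$. Clearly also $\partial_xG_\psi<0$.

**Step 2: the region $x\ge0.7$.** Evaluating at $x=0.7$ and using $\rho\ge1$, we get throughout this region

$$G_\psi<-0.17+0.13y<0,\qquad G_\chi\le\Pi<-0.022+0.049z-0.052z^2<0 .$$

Since $x>\tanh(d/2)$ and $\tanh1>0.7$, this and (A.12)–(A.13) prove a).

From now on $x\le0.7$. Then $v<x^2<1/2$ and $\beta\le2v/3\le1/3$. Introduce the vector field

$$X=z\,\partial_y+\frac x4\,\partial_x .$$

It satisfies

$$X\log x=\tfrac14,\qquad X\log z=-1,\qquad Xv=x^2(1-y/2)\le x^2(1-v),\qquad X\log\beta\ge\tfrac1y-\tfrac12 .$$

**Step 3: $\partial_w\Phi$ strictly increases in $x$ and strictly decreases along $X$.** By (A.12),

$$\partial_x\log\partial_w\psi\ge\frac3x-\frac2{1+x}-\frac1{1-x}+\frac1{3+x}.$$

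The right side is decreasing, and it exceeds $0.04$ at $x=0.7$.

The $X$-derivative of the bracket in (A.12) is at most $1+13x/4$, which is less than the bracket itself. Further, $(\log(\rho^2/(1-v)))'\le5/(3(1-v))$. Hence

$$X\log\partial_w\psi\le\frac53x^2-\frac54-\frac x{4(1-x)}-\frac x{2(1+x)}+1\le\frac53x^2-\frac14-x^2-\frac{x^2}3<0 .$$

For (A.13), note that (A.11) gives $0\le v\nu'/\nu\le3$ and $\nu\le v/4\le y/8$. As $x^3(1-x^2)$ is strictly increasing, $\partial_w\chi$ is strictly increasing in $x$. The $X$-derivative of the bracket in (A.13) is at most

$$z+\nu\big(7z+3(1+3y)(1-y/2)\big)\le z+\tfrac78y(1+z)<\tfrac32,$$

which is less than half of the bracket. From $2\rho(1+\beta)=\rho+(1-v)^{-1}$ we obtain

$$(1-v)\Big(\log\frac{\rho^2(1+\beta)^2}{1-v}\Big)'\le1+\frac{4/3+2\beta}{1+\beta}\le\frac52 .$$

Therefore, since $x^2\le1/2$,

$$X\log\partial_w\chi<\frac52x^2-\frac{x^2}{2(1-x^2)}-\frac34\le0 .$$

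**Step 4: where $\partial_d\Phi\ge0$, its derivatives in $x$ and along $X$ are negative.** The common factor $\rho^2(1-x)^2$ in (A.14) decreases in $x$, since its logarithmic derivative is at most $8x/3-2$. Moreover,

$$X\log\big(\rho^2(1-x)^2\big)\le\frac23x^2-\frac x{2(1-x)}\le-\frac7{16}x .$$

Put $\mathcal LG:=XG-\frac7{16}xz^2G$. By linearity, it suffices to prove $\partial_xG<0$ and $\mathcal LG<0$ for both $G=G_\psi$ and $G=G_\chi$.

*The function $G_\psi$.* We already know that $\partial_xG_\psi<0$. Let $a=x/(1+x)$, so that $(1+xy)/(1+x)=1-az$. Then

$$\mathcal L(1-az)=az\Big(\frac{3+a}4-\frac7{16}z(1+xy)\Big)\ge0 .$$

Since $1/\rho\le1$ and $X(1/\rho)\le0$, replacing $\rho$ by $1$ can only increase $\mathcal LG_\psi$. Thus

$$\frac{\mathcal LG_\psi}x\le\frac{z(1-a)(3+a)}2-2(1+xy)\Big(z+\frac y4\Big)+\frac{7z^2}{16}\Big[2az+(1+xy)^2+\frac{xz^2}2\Big].$$

The last bracket is at most $1+3a+3xy$. So the right side is at most $-z(1-5a+8a^2)/16<0$.

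*The function $G_\chi$.* The functions $J_0,\dots,J_3$ are nondecreasing in $x$. The factor $\beta^2M/x$ of $J_4$ increases in both variables, and

$$4x\beta^2M(1-x^2)\le4x\beta b\le\tfrac49x^3y .$$

Hence $x\partial_xJ_4\ge-\frac49x^3y$ and $XJ_4\ge-\frac19x^3y$. Together with $x\partial_x\Pi\le-x^3$, the first bound gives $\partial_xG_\chi<0$.

The other terms behave as follows along $X$.

- We have $XJ_0\ge0$ and $X\log J_2\ge1/y-3/4>0$.
- The bracket in $J_1$ exceeds $1$ and has $X$-derivative at least $-z$. So $X\log J_1\ge z/y-z\ge0$.
- Each term in the bracket of $J_3$ has logarithmic $X$-derivative at least $1/4$. So $X\log J_3\ge1/y-9/4\ge4z-9/4$. That bracket is at most $x(\frac38+x^3+\frac3{16})<x$, whence $J_3\le\frac23x^3yz^2$. Since $z^2(9/4-4z)\le27/256$, we get $XJ_3\ge-\frac9{128}x^3y$.

Altogether $XG_\chi\le X\Pi+x^3y/5$.

We also have $G_\chi\ge G_0$. To see this, use $1-v=x^2z+(1-x^2)$ and add the three bounds

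$$J_1+J_2\le2\beta x^2z(1+xM),\qquad J_3\le\beta x\le2\beta(1-x^2),\qquad J_4\le2\beta(1-x^2)xM .$$

Therefore $\mathcal LG_\chi\le X\Pi+x^3y/5-\frac7{16}xz^2G_0$. Expanding, and using $z^2M\le1/4$ and $z^4\le1$, we find

$$\frac{\mathcal LG_\chi}{x^2}\le-\Big(\frac5{12}+\frac z6-\frac{3z^2}8\Big)-x\Big(\frac1{20}+\frac{7z}{60}+\frac{17z^2}{48}-\frac{3z^3}8\Big)+\frac7{128}(1+2x+3x^2).$$

The right side is at most $-\frac5{24}-\frac x{20}+\frac7{128}(1+2x+3x^2)$. This is convex in $x$ and negative at $0$ and at $0.7$. Step 4 is proved.

**Step 5: conclusion.** Let $\Omega=\{\partial_d\Phi\ge0\}$, which lies in $\{x<0.7\}$ by Step 2. By Step 4, decreasing $x$ or following $X$ backwards keeps a point in $\Omega$ and strictly increases $\partial_d\Phi$.

Suppose $A_1,A_2\in\Omega$ have the same gradient, with $y(A_1)\le y(A_2)$. Follow $X$ backwards from $A_2$ to the point $A_3$ with $y(A_3)=y(A_1)$. Both partial derivatives of $\Phi$ at $A_3$ are at least as large as at $A_1$, and strictly larger unless $A_3=A_2$. Step 3 then gives $x(A_3)\ge x(A_1)$, while Step 4 gives $x(A_3)\le x(A_1)$. Hence $A_1=A_3=A_2$, and $\nabla\Phi$ is injective on $\Omega$.

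The intercept $\Phi-d\,\partial_d\Phi-w\,\partial_w\Phi$ of the tangent plane has $X$-derivative $-d\,X(\partial_d\Phi)-w\,X(\partial_w\Phi)$, which is positive on $\Omega$. Along a backward trajectory $xz^{1/4}$ is constant. As $y\to0$ we have $d,w,\Phi\to0$ with bounded gradient, so the intercept tends to zero. It is therefore positive on $\Omega$.

Now let $(d_0,w_0)\in\Omega$ and put

$$\Lambda(d,w)=\Phi(d,w)-d\,\partial_d\Phi(d_0,w_0)-w\,\partial_w\Phi(d_0,w_0).$$

This function is continuous on $[0,\infty)^2$, nonpositive on the axes and positive at $(d_0,w_0)$. It is nonincreasing in $d$ for $d\ge2$. Since $\Phi\le4$, it tends to $-\infty$ uniformly as $w\to\infty$.

So its maximum is attained, and only at interior critical points. By injectivity, $(d_0,w_0)$ is the only such point. The uniform gap outside a neighbourhood follows by compactness. $\square$

### A.4 Proof of Theorem 3.4

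Let $L=T/n$, let $\mu$ be as in Theorem 3.2, and let $\Phi$ be as in Lemma 3.3. The mean lag under $\mu$ is at most $L$. Suppose $0<d_0\le L$ and $\partial_d\Phi(d_0,w)\ge0$, with equality if $d_0<L$. Integrating Lemma 3.3 b) gives

$$\int\Phi\,\mathrm d\mu\le\Phi(d_0,w)-\int R\,\mathrm d\mu,\tag{A.15}$$

where $R\ge0$ is the difference between the tangent plane and $\Phi$.

The function $\psi(\cdot,w)$ is positive and tends to zero at $0$ and at $\infty$. By Lemma 3.3, each of its critical points is a strict global maximum, so it has exactly one. Differentiation gives

$$\partial_d\log\psi=\frac2d-D-N-\frac{\tanh((d+\gamma)/2)}{\sinh^2\gamma},$$

which identifies this point as $d^*(w)$. Now apply (A.15) with $\Phi=\psi$ and $d_0=\min\{d^*(w),L\}$, and use Theorem 3.2 and Lemma 3.1. $\square$

### A.5 Proof of Theorem 3.5

For $\alpha\in[0,1]$ let $d_\alpha$ maximize $\alpha\psi(\cdot,w)+(1-\alpha)\chi(\cdot,w)$ over lags at most $L$. By Lemma 3.3 it is unique and lies in $(0,2)$. It therefore depends continuously on $\alpha$. By (A.15),

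$$\alpha\Big(\psi(d_\alpha,w)-\int\psi\,\mathrm d\mu\Big)+(1-\alpha)\Big(\chi(d_\alpha,w)-\int\chi\,\mathrm d\mu\Big)\ge0 .$$

The set of $\alpha$ where the first parenthesis is nonnegative is closed and contains $1$. The corresponding set for the second is closed and contains $0$. The two sets cover $[0,1]$, so they intersect. At a common point, the lag $d=d_\alpha$ satisfies

$$\mathcal I_\omega(\boldsymbol\xi)\le A:=n\psi(d,w),\qquad \mathcal I_\lambda(\boldsymbol\xi)+\mathcal I_\omega(\boldsymbol\xi)\le A+B,\qquad B:=n\varphi(d,w)+1\ge A .$$

Write $a=\mathcal I_\omega(\boldsymbol\xi)$. Since $a\le A\le B$, the vector $(B,A)$ is a convex combination of $(A+B-a,a)$ and $(a,A+B-a)$. Monotonicity, symmetry and quasi-concavity give

$$F\big(\mathcal I(\boldsymbol\xi)\big)\le F(A+B-a,a)\le F(B,A).$$

The second inequality of the theorem follows from Lemma 3.1. $\square$

### A.6 Proof of Theorem 3.6

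For $d_0>0$ let $\varphi_0,\psi_0$ be the values of $\varphi,\psi$ at $(d_0,w)$, and put

$$\Phi=\frac\psi{\psi_0}+\frac\varphi{\varphi_0}=\Big(\frac1{\psi_0}-\frac1{\varphi_0}\Big)\psi+\frac\chi{\varphi_0}.$$

Since $\psi_0\le\varphi_0$, this is a positive multiple of a function covered by Lemma 3.3. At $(d_0,w)$ we have $\partial_d\Phi=\partial_d\log(\varphi\psi)$.

If this derivative vanishes, then $2\sqrt{\varphi\psi/(\varphi_0\psi_0)}\le\Phi<2$ at every other point $(d,w)$. So each critical point of $\varphi\psi$ is a strict global maximum. As $\varphi\psi$ is positive and tends to zero at $0$ and at $\infty$, there is exactly one.

Take $d_0=\min\{d^\circ(w),L\}$. By Theorem 3.2 and (A.15),

$$2\sqrt{\frac{\det\mathcal I(\boldsymbol\xi)}{\varphi_0\psi_0}}\le\frac{\mathcal I_\omega}{\psi_0}+\frac{\mathcal I_\lambda}{\varphi_0}\le n\Big(2-\int R\,\mathrm d\mu\Big)+\frac1{\varphi_0}.$$

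This proves a), because $\psi_0\le\varphi_0$.

If a sequence of designs attains the bound up to $o(n)$, its measures satisfy $\int R\,\mathrm d\mu_n\to0$. By Lemma 3.3 b), $\mu_n$ converges weakly to the point mass at $(d_0,w)$. Taking first marginals proves b). For the frequency the argument is the same, with $\Phi=\psi$. $\square$
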